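# Deriving the bias and variance of the kernel conditional density estimator from one identity

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the bias, variance and mean square error expansions of Hyndman, Bashtannyk and Grunwald (1996) for the kernel conditional density estimator. The random denominator is handled by an exact identity and by moments of sample means of order at most four. The leading terms hold under the original assumptions (independent data, a non-negative symmetric kernel and two derivatives) wherever the design density is positive, for bandwidths $a,b\to0$ with $na\to\infty$. Unless the bias is degenerate, the optimal bandwidths and the rate $n^{-2/3}$ follow by completing a square. The original remainder terms are recovered when there are four derivatives, the kernel satisfies two further integrability conditions, and $na(a^2+b^2)$ stays away from zero. Examples show that none of these conditions can simply be dropped.

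## 1 Introduction

This paper concerns the mean and variance of the kernel estimator of the density of $Y$ given $X=x$. The estimator goes back to Rosenblatt (1969). Its bias, variance and optimal bandwidths are the main theoretical result of Hyndman, Bashtannyk and Grunwald (1996), hereafter HBG. The difficulty is that the estimator is a ratio whose denominator may be very small.

To see how this difficulty can be avoided, write the random part of the error as $D=L/(1+\delta)$, where $L$ and $\delta$ are centred sample means. Put $P=\delta L$ and $Q=\delta^2D$, so that $D=L-P+Q$. Both $P$ and $Q$ are easy to bound, the first because it is a product of sample means and the second because $D$ is a weighted average. When we square, only the cross term $LQ$ causes trouble, since the Cauchy–Schwarz inequality is too crude for it. However,

$$LQ=(\delta L)(\delta D)=P(P-Q),$$

so the bounds already found for $P$ and $Q$ finish the calculation.

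HBG expand two means, two variances and a covariance, and insert them in approximate formulae for the moments of a ratio (Port, 1994). They do not bound the error in those formulae as the bandwidths shrink. Linearization leads quickly to limiting distributions (see Fan et al., 1996, for the local polynomial estimator), but a limiting distribution does not determine moments.

The closest rigorous work is that of Collomb (1976, 1977) on kernel regression, and the identity $D=L-P+Q$ is a centred form of his expansion. Ferraty et al. (2007) use such an identity for the bias, and for the variance quote a separate expansion with an unquantified remainder. Doukhan and Lang (2009) combine it with the weighted average property to obtain $L^p$ bounds. They reach limits of moments through a central limit theorem and uniform integrability. We borrow both the expansion and the use of the weighted average property.

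Ratios have also been studied in sampling theory, where centring the numerator is classical; David and Sukhatme (1974) bound the error of the usual approximations. For importance sampling, Agapiou et al. (2017) prove a bias bound of which the first half of our Lemma 1 is a variant. Recent second moment expansions use negative and sixth moments of the weights (Branchini and Elvira, 2024), or separate out the event that the denominator is far from its mean and apply Bernstein's inequality (Seshadri and Pal Majumder, 2026).

Our simplification is the treatment of $LQ$ above, which we have not seen used for this purpose. It gives the variance with a remainder of sharp order. It needs no exceptional event, tail inequality, negative moment or limit theorem, and it applies unchanged to the integrated error.

Section 2 fixes notation and Section 3 states the results. Section 4 shows that the remainder terms printed in HBG are false without the extra conditions we attach to them. The proofs are in Section 5, which does not depend on Section 4.

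## 2 The kernel estimator

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ of real random variables. Write $h(x)$ for the density of $X$, $f(y\,|\,x)$ for the conditional density and $g=fh$ for the joint density. With $K_a(u)=K(u/a)/a$, the estimator is

$$\hat f(y\,|\,x)=\sum_{j=1}^n w_jK_b(y-Y_j),\qquad w_j=\frac{K_a(x-X_j)}{\sum_i K_a(x-X_i)}.$$

If the denominator vanishes we set every $w_j=0$.

Two assumptions are in force throughout. The first is that $K$ is an even probability density for which the three constants used by HBG,

$$\sigma_K^2=\int u^2K(u)\,du,\qquad R(K)=\int K^2(u)\,du,\qquad G(K)=\int u^2K^2(u)\,du,$$

are finite. The second is that $f$ and $h$ are bounded.

HBG assume that $f$ and $h$ have continuous, square integrable second derivatives, and this implies boundedness. Indeed, on any unit square the Sobolev inequalities give

$$\sup|f|\le C(\|f\|_1+\|\nabla^2f\|_2),\qquad \|\nabla f\|_2\le C(\|f\|_2+\|\nabla^2f\|_2)$$

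(Adams and Fournier, 2003), and $\|f\|_1\le1$ there. The same reasoning on unit intervals applies to $h$. Squaring the second inequality and summing over squares shows also that the second derivatives of $g$ are square integrable on $J\times\mathbb R$ for every bounded interval $J$. So HBG's assumptions include the smoothness required in Theorem 2 below.

## 3 Asymptotic properties

### Bias, variance and mean square error

Let subscripts on $f$ and $g$ denote partial derivatives, and define $\rho=a^2+b^2$ and

$$\beta_1=\frac{\sigma_K^2}{2}\Big(f_{xx}+\frac{2h'}{h}f_x\Big),\qquad \beta_2=\frac{\sigma_K^2}{2}f_{yy},\qquad v=\frac{R(K)f}{nabh}\,[R(K)-bf].$$

**Theorem 1** *Suppose that $f$ and $h$ are twice continuously differentiable near $(x,y)$ and that $h(x)>0$. As $a,b\to0$ and $n\to\infty$,*

$$\mathsf E\hat f(y\,|\,x)-f(y\,|\,x)=a^2\beta_1+b^2\beta_2+O\Big(\frac1{na}\Big)+r_1,\tag{1}$$

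$$\mathsf{Var}\,\hat f(y\,|\,x)=v+O\Big(\frac a{nb}+\frac b{na}\Big)+r_2,\tag{2}$$

*where $r_1=o(\rho)$ and, provided $na\to\infty$, $r_2=o(1/(nab))$. Moreover:*

*(i) if $f$ and $h$ have four continuous derivatives near $(x,y)$ and $\int u^4K(u)\,du<\infty$, then $r_1=O(a^4+b^4)$;*

*(ii) if $\int K^4<\infty$, and in particular if $K$ is bounded, then $r_2=O(1/(n^2a^2b))$.*

It follows that $\hat f$ is consistent in mean square when $nab\to\infty$. Under (i) and (ii), squaring (1) and adding (2) gives

$$\mathsf E(\hat f-f)^2=(a^2\beta_1+b^2\beta_2)^2+v+O\Big(a^6+b^6+\frac a{nb}+\frac b{na}+\frac1{n^2a^2b}\Big).\tag{3}$$

Under (i) and (ii), equations (1)–(3) are equations (6)–(8) of HBG, apart from the term $1/(n^2a^2b)$. The other remainders listed there, such as $1/n$ and $a^2b^2$, are dominated by those shown here. The extra term is absorbed by $a/(nb)+b/(na)=\rho/(nab)$ whenever $na\rho$ is bounded away from zero, as it is for the optimal bandwidths.

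### Integrated error and optimal bandwidths

For an interval $I$, with double integrals taken over $I\times\mathbb R$, let

$$c_1=R(K)^2|I|,\quad c_2=R(K)\iint f^2,\quad c_3=\iint\beta_1^2h,\quad c_4=\iint\beta_2^2h,\quad c_5=2\iint\beta_1\beta_2h.$$

If these are finite, integrating the explicit terms of (3) against $h$ gives

$$\frac{c_1}{nab}-\frac{c_2}{na}+c_3a^4+c_4b^4+c_5a^2b^2.\tag{4}$$

With $I$ equal to the range of $X$, which must then be bounded, this is HBG's criterion (9). Pointwise remainders cannot in general be integrated, so we show in addition that (4) describes the actual risk on compact intervals where $h$ is positive.

**Theorem 2** *Let $h>0$ on a compact interval $I$ contained in an open interval $J$. Suppose that $f$ and $h$ are twice continuously differentiable on $J\times\mathbb R$ and that the second derivatives of $g$ are square integrable there. As $a,b\to0$ and $na\to\infty$, the risk $\iint\mathsf E(\hat f-f)^2h$ equals (4) plus*

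$$o(\rho^2)+O\big(\rho/(nab)\big)+r_3,$$

*where $r_3=o(1/(nab))$ in general and $r_3=O(1/(n^2a^2b))$ if $\int K^4<\infty$.*

To find the bandwidths, put $\kappa=2\sqrt{c_3c_4}+c_5$. By the Cauchy–Schwarz inequality, $0\le\kappa\le4\sqrt{c_3c_4}$. We assume $\kappa>0$, since otherwise HBG's bandwidths are undefined. The term in $c_2$ is negligible beside that in $c_1$, and the rest of (4) is

$$\frac{c_1}{nab}+\kappa(ab)^2+\big(\sqrt{c_3}\,a^2-\sqrt{c_4}\,b^2\big)^2.\tag{5}$$

This is least when the last term vanishes and $(ab)^3=c_1/(2\kappa n)$, which gives HBG's values

$$a^*=c_1^{1/6}\Big\{4\Big(\frac{c_3^5}{c_4}\Big)^{1/4}+2c_5\Big(\frac{c_3}{c_4}\Big)^{3/4}\Big\}^{-1/6}n^{-1/6},\qquad b^*=\Big(\frac{c_3}{c_4}\Big)^{1/4}a^*.$$

The minimum is $3(\kappa c_1^2/4)^{1/3}n^{-2/3}$.

The last two terms of (5) sum to at least a positive multiple of $\rho^2$. The risk in Theorem 2 is therefore (5) multiplied by $1+o(1)$. Thus $(a^*,b^*)$ is asymptotically optimal for the actual risk among all bandwidth sequences allowed in that theorem.

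## 4 Three special cases

We now show that the additional conditions cannot be omitted. Take $x=y=0$. Let $h$ be smooth, supported in $[-1,1]$ and equal to a positive constant near $0$. Let $Y$ be independent of $X$ with density $p$, which is standard normal unless stated otherwise.

Outside the support of $h$ we may define $f$ freely. Take $f(y\,|\,x)=p(y/s(x))/s(x)$, where $s$ is smooth and positive, $s=1$ on $[-1,1]$ and $s(x)=|x|$ for large $|x|$. Then HBG's square integrability assumption holds on the whole plane.

Put $Z=K_b(Y)$, and let $\pi_0\le e^{-cna}$ be the probability that all weights vanish. Here $c$ denotes a positive constant which may change from line to line. Conditioning on the $X_j$ gives

$$\mathsf E\hat f=(1-\pi_0)\mathsf EZ,\qquad \mathsf{Var}\,\hat f=\mathsf{Var}(Z)\,\mathsf E\sum w_j^2+\pi_0(1-\pi_0)(\mathsf EZ)^2.$$

Also $\mathsf{Var}\,Z=b^{-1}f[R(K)-bf]\{1+O(b^2)\}$, by Lemma 2 below. So when $a=b=n^{-\gamma}$ with $0<\gamma<1$, HBG's variance formula asserts that

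$$\mathsf E\sum w_j^2=\frac{R(K)}{nah(0)}\{1+O(a^2)\}.\tag{6}$$

### Small bandwidths

Let $K$ be uniform on $[-1,1]$ and $a=b=n^{-2/5}$, so that $nab\to\infty$. The number $N$ of non-zero weights is binomial with parameters $n$ and $q=2ah(0)$. For $N\ge1$ we have $\sum w_j^2=N^{-1}\ge(N+1)^{-1}+(N+1)^{-2}$. Evaluating the first expectation and applying Jensen's inequality to the second,

$$\mathsf E\sum w_j^2\ge\frac{1-(1-q)^{n+1}}{(n+1)q}+\frac1{(nq+1)^2}-2\pi_0=\frac1{nq}\Big\{1+\frac{1+o(1)}{nq}\Big\}.$$

The leading term of (6) is $1/(nq)$. The relative error is thus at least $cn^{-3/5}$, whereas (6) allows only $O(n^{-4/5})$. Hence the term $1/(n^2a^2b)$ is really present, and its order in (ii) is sharp.

### A sharply peaked kernel

Let $K(u)$ be proportional to $|u|^{-4/9}$ on $[-1,1]$, so that $R(K)<\infty$ but $\int K^4=\infty$. Take $a=b=n^{-1/6}$ and put $V_j=K_a(X_j)/h(0)$. For small $a$, $\mathsf EV_1=1$ and $\mathsf EV_1^2=R(K)/(ah(0))$.

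Since $e^{-s}\le1-s+s^2/2$ for $s\ge0$, Chernoff's method gives the standard bound

$$\Pr(V_2+\dots+V_n\le n-1-t)\le\exp\{-t^2/(2n\mathsf EV_1^2)\}.$$

Taking $t=n^{2/3}$ and using $w_1\le1$, we get

$$\mathsf E\sum w_j^2=n\mathsf Ew_1^2\le\frac{1+O(n^{-1/3})}{n}\,\mathsf E\min(V_1^2,n^2)+ne^{-cn^{1/6}}.$$

The event $V_1>2n$ has the form $|X_1/a|<c(na)^{-9/4}$. By integration, it carries a fraction $c(na)^{-1/4}=cn^{-5/24}$ of $\mathsf EV_1^2$. Therefore $\mathsf E\sum w_j^2\le(1-cn^{-5/24})\mathsf EV_1^2/n$ for large $n$. This contradicts (6), since $a^2=n^{-1/3}$.

### A rough density or a heavy-tailed kernel

Let $a=b=n^{-1/6}$, so that HBG's bias remainder is $O(b^4)$. Suppose $K$ is uniform and $p$ is a compactly supported $C^2$ density equal to $p(0)+|y|^{5/2}$ near $0$. Then $\beta_1=\beta_2=0$, but the bias is $\frac27b^{5/2}+O(\pi_0)$.

Suppose instead that $p$ is normal and that $T$ has a bounded density $K$ with $\mathsf ET^4=\infty$. Up to $O(\pi_0)$, the bias remainder is $p(0)\mathsf E[e^{-b^2T^2/2}-1+b^2T^2/2]$. By Fatou's lemma, its ratio to $b^4$ tends to infinity.

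## 5 Derivations

The first lemma deals with the denominator. For Theorem 1, $Z$ is real and $\|\cdot\|$ is the absolute value. For Theorem 2, $Z$ takes values in $L^2(\mathbb R)$.

**Lemma 1** *Let $(X_j,Z_j)$, $j=1,\dots,n$, be independent copies of $(X,Z)$, where $Z$ takes values in a separable real Hilbert space and*

$$\|\mathsf E(Z\,|\,X)\|\le A,\qquad \mathsf E(\|Z\|^2\,|\,X)\le B.$$

*Let $V\ge0$ be a function of $X$ with $\mathsf EV=1$ and $\mathsf EV^2\le\lambda$. Put $\varepsilon=\lambda/n$, $\theta=\mathsf E(VZ)$ and, with $0/0=0$,*

$$D=\frac{\sum V_jZ_j}{\sum V_j}-\theta,\qquad L=\frac1n\sum V_j(Z_j-\theta).$$

*Then $\|\mathsf ED\|\le4A\varepsilon$. If also $\mathsf EV^4\le\lambda^3$, then*

$$\big|\mathsf E\|D\|^2-\mathsf E\|L\|^2\big|\le176B\varepsilon^2.$$

**Proof:** Put $\alpha=V-1$ and $U=V(Z-\theta)$. Both have mean zero. The sample mean of $U$ is $L$; call that of $\alpha$ $\delta$. Then $L=(1+\delta)D$, even when all the $V_j$ vanish. With $P=\delta L$ and $Q=\delta^2D$ we have $\delta D=P-Q$ and $D=L-P+Q$. Since $\langle L,Q\rangle=\langle P,P-Q\rangle$, squaring gives

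$$\|D\|^2=\|L\|^2-2\delta\|L\|^2+\langle3P-Q,\,P-Q\rangle.\tag{7}$$

We have $\|\theta\|\le\min(A,\sqrt B)$. Given $\boldsymbol X=(X_1,\dots,X_n)$, the variable $D$ is either $-\theta$ or a fixed convex combination of the $Z_j-\theta$. Each $Z_j-\theta$ satisfies the following bounds, and so by convexity $D$ does too:

$$\|\mathsf E(D\,|\,\boldsymbol X)\|\le2A,\qquad \mathsf E(\|D\|^2\,|\,\boldsymbol X)\le4B.\tag{8}$$

Thus $\|\mathsf EQ\|\le2A\,\mathsf E\delta^2\le2A\varepsilon$ and $\|\mathsf EP\|=n^{-1}\|\mathsf E[V^2(Z-\theta)]\|\le2A\varepsilon$. As $\mathsf EL=0$, the first claim follows.

For the second we may assume $\varepsilon\le1$, because $\mathsf E\|D\|^2\le4B$ and $\mathsf E\|L\|^2\le4B\varepsilon$. When a product of centred sample means is expanded, any term in which some index appears only once has mean zero. Hence

$$\mathsf E(\delta\|L\|^2)=\frac{\mathsf E(\alpha\|U\|^2)}{n^2},\qquad \mathsf E(\delta^2\|L\|^2)\le\frac{\mathsf E(\alpha^2\|U\|^2)}{n^3}+\frac{3\,\mathsf E\alpha^2\,\mathsf E\|U\|^2}{n^2}.\tag{9}$$

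The second formula, with $\alpha$ in place of $U$, also bounds $\mathsf E\delta^4$. Now $\lambda\ge1$, and $\mathsf EV^3\le\lambda^2$ by the Cauchy–Schwarz inequality. So $\mathsf E|\alpha|^iV^k\le1+\mathsf EV^{i+k}\le2\lambda^{i+k-1}$ for $i+k=3,4$. Then (8) and (9) give

$$|\mathsf E(\delta\|L\|^2)|\le8B\varepsilon^2,\qquad \mathsf E\|P\|^2\le20B\varepsilon^2,\qquad \mathsf E\|Q\|^2\le4B\,\mathsf E\delta^4\le20B\varepsilon^2.$$

Taking expectations in (7) yields the bound $(2\cdot8+4\cdot2\cdot20)B\varepsilon^2$. □

The second lemma is the usual Taylor expansion of a kernel smooth.

**Lemma 2** *Let $S$ and $T$ be independent symmetric random variables with finite variances, and put $\zeta=(aS,bT)$. If $\phi$ is bounded on $\mathbb R^2$ and twice continuously differentiable near $z$, then as $a,b\to0$,*

$$\mathsf E\phi(z+\zeta)=\phi(z)+\tfrac12\{a^2\phi_{xx}(z)\,\mathsf ES^2+b^2\phi_{yy}(z)\,\mathsf ET^2\}+o(\rho),$$

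*locally uniformly in $z$. The remainder is $O(\rho^2)$ if $\phi$ has four continuous derivatives near $z$ and $S,T$ have finite fourth moments. With $I$ and $J$ as in Theorem 2, it is $o(\rho)$ in $L^2(I\times\mathbb R)$ if $\phi\in L^2(\mathbb R^2)$ and $\phi$ has continuous, square integrable second derivatives on $J\times\mathbb R$.*

**Proof:** Let $H$ be the Hessian of $\phi$. By symmetry the remainder is $\mathsf E\eta(\zeta)$, where

$$\eta(u)=\tfrac12\{\phi(z+u)+\phi(z-u)\}-\phi(z)-\tfrac12u^TH(z)u.$$

For small $u$,

$$\eta(u)=\tfrac12\int_{-1}^1(1-|t|)\,u^T\{H(z+tu)-H(z)\}u\,dt.$$

So $|\eta(u)|/|u|^2\to0$ as $u\to0$, and this ratio is bounded elsewhere because $\phi$ is bounded. Since $|\zeta|^2\le\rho(S^2+T^2)$, dominated convergence gives $\mathsf E|\eta(\zeta)|=o(\rho)$.

The same argument applies to the supremum of $|\eta|$ over a compact neighbourhood of $z$, by uniform continuity of $H$. It applies to the $L^2(I\times\mathbb R)$ norm, by Minkowski's inequality and the continuity of translation in $L^2$. With four derivatives, $|\eta(u)|\le C|u|^4$ holds for small $u$ by Taylor's theorem and for all other $u$ by boundedness, which gives $O(\rho^2)$. □

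### Proof of Theorem 1

Write $R=R(K)$ and $F=\sup f$, and put

$$W=K_a(x-X),\qquad \mu=\mathsf EW,\qquad V=W/\mu,\qquad Z=K_b(y-Y).$$

Then $\hat f=\theta+D$. Lemma 2 gives $\mu=h+O(\rho)$, and a change of variable gives $\mathsf EW^k\le a^{1-k}\sup h\int K^k$. So Lemma 1 applies with $A=F$, $B=FR/b$ and $\lambda=C/a$ for a constant $C$. It yields

$$\mathsf ED=O\Big(\frac1{na}\Big)\qquad\text{and, if }\textstyle\int K^4<\infty,\displaystyle\qquad \mathsf ED^2-\mathsf EL^2=O\Big(\frac1{n^2a^2b}\Big).\tag{10}$$

It remains to evaluate $\theta$ and $\mathsf EL^2$. Apply Lemma 2 to $g$ and to $h$, with $S$ and $T$ having density $K$. This gives

$$\mu(\theta-f)=\mathsf E(WZ)-f\,\mathsf EW=\tfrac12\sigma_K^2\{a^2(g_{xx}-fh'')+b^2g_{yy}\}+o(\rho).$$

Since $g=fh$, dividing by $\mu$ gives

$$\theta-f=a^2\beta_1+b^2\beta_2+o(\rho),\tag{11}$$

with $O(\rho^2)$ in place of $o(\rho)$ under (i). Together with (10), this proves (1) and (i).

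Next, $K^2/R$ is also an even density with finite variance. Using it for $S$, or for both $S$ and $T$, in Lemma 2 gives

$$\mathsf EW^2=\frac Ra\{h+O(\rho)\},\quad \mathsf E(W^2Z)=\frac Ra\{g+O(\rho)\},\quad \mathsf E(W^2Z^2)=\frac{R^2}{ab}\{g+O(\rho)\}.\tag{12}$$

As $\theta=f+O(\rho)$, we obtain

$$\mathsf EL^2=\frac{\mathsf E[W^2(Z-\theta)^2]}{n\mu^2}=\frac1{nh^2}\Big\{\frac{R^2fh}{ab}-\frac{Rf^2h}{a}\Big\}+O\Big(\frac\rho{nab}\Big)=v+O\Big(\frac\rho{nab}\Big).$$

This is (2) with $r_2=\mathsf ED^2-\mathsf EL^2-(\mathsf ED)^2$, and (ii) follows from (10). The proof is complete when $\int K^4<\infty$. For other kernels, the bound on $r_2$ is supplied by the final subsection. □

### Proof of Theorem 2

Now take $Z=K_b(\cdot-Y)\in L^2(\mathbb R)$. Then $\|Z\|^2=R/b$, and $\mathsf E(Z\,|\,X)$ is a density bounded by $F$. So Lemma 1 applies with $A=\sqrt F$, $B=R/b$ and $\lambda=C/a$, uniformly in $x\in I$. Since $g$ is a bounded density, it lies in $L^2(\mathbb R^2)$. By Lemma 2, the expansions of $\mu$ and $\mathsf EW^2$ hold uniformly on $I$, while (11) and the middle formula of (12) hold in $L^2(I\times\mathbb R)$.

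For each $x$,

$$\mathsf E\|\hat f-f\|^2=\|\theta-f\|^2+2\langle\theta-f,\mathsf ED\rangle+\mathsf E\|L\|^2+\big(\mathsf E\|D\|^2-\mathsf E\|L\|^2\big).$$

Multiply by $h$ and integrate over $I$. The first term gives $c_3a^4+c_4b^4+c_5a^2b^2+o(\rho^2)$, and the second gives $O(\rho/(na))$. The third equals

$$\frac{(R/b+\|\theta\|^2)\,\mathsf EW^2-2\langle\theta,\mathsf E(W^2Z)\rangle}{n\mu^2},$$

and so gives $c_1/(nab)-c_2/(na)+O(\rho/(nab))$. The fourth gives $r_3$, which is bounded by Lemma 1 if $\int K^4<\infty$ and by the next subsection otherwise. □

### Kernels with $\int K^4=\infty$

This step is needed only for certain unbounded kernels. In either of the two settings above, we show that $\mathsf E\|D\|^2-\mathsf E\|L\|^2=o(1/(nab))$ when $na\to\infty$. For Theorem 2, all the bounds are uniform in $x\in I$.

Let $M=\mathsf E(\|D\|^2\,|\,\boldsymbol X)$. By (8), $M\le4B$, and $D=L-\delta D$ then gives $\mathsf EM\le16B\varepsilon$. For a fixed $m$, split $K=K_1+K_2$ with $K_1=\min(K,m)$, and split $\delta=\delta_1+\delta_2$ into the corresponding centred means. Then $\mathsf E\delta_1^4=O((na)^{-2})$ by (9). Also $\mathsf E\delta_2^2\le C(na)^{-1}\int K_2^2$, with $C$ independent of $m$. Hence

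$$\mathsf E\|D-L\|^2=\mathsf E(\delta^2M)\le2\big(4B\,\mathsf EM\,\mathsf E\delta_1^4\big)^{1/2}+8B\,\mathsf E\delta_2^2\le\frac B{na}\Big\{o(1)+8C\int K_2^2\Big\}.$$

Since $\int K_2^2\to0$ as $m\to\infty$, the left side is $o(1/(nab))$. As $\mathsf E\|L\|^2=O(1/(nab))$, the claim follows from the Cauchy–Schwarz inequality. □

## References

Adams, R.A. and Fournier, J.J.F. (2003), *Sobolev spaces*, 2nd edition, (Academic Press: Amsterdam).

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A.M. (2017), Importance sampling: intrinsic dimension and computational cost, *Statistical Science*, **32**, 405–431.

Branchini, N. and Elvira, V. (2024), Generalizing self-normalized importance sampling with couplings, arXiv:2406.19974.

Collomb, G. (1976), *Estimation non paramétrique de la régression par la méthode du noyau*, thesis, Université Paul Sabatier, Toulouse.

Collomb, G. (1977), Quelques propriétés de la méthode du noyau pour l'estimation non paramétrique de la régression en un point fixé, *C. R. Acad. Sci. Paris Sér. A*, **285**, 289–292.

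David, I.P. and Sukhatme, B.V. (1974), On the bias and mean square error of the ratio estimator, *J. Amer. Statist. Assoc.*, **69**, 464–466.

Doukhan, P. and Lang, G. (2009), Evaluation for moments of a ratio with application to regression estimation, *Bernoulli*, **15**, 1259–1286.

Fan, J., Yao, Q., and Tong, H. (1996), Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems, *Biometrika*, **83**, 189–206.

Ferraty, F., Mas, A., and Vieu, P. (2007), Nonparametric regression on functional data: inference and practical aspects, *Aust. N. Z. J. Stat.*, **49**, 267–286.

Hyndman, R.J., Bashtannyk, D.M., and Grunwald, G.K. (1996), Estimating and visualizing conditional densities, *J. Comput. Graph. Statist.*, **5**, 315–336.

Port, S.C. (1994), *Theoretical probability for applications*, (Wiley: New York).

Rosenblatt, M. (1969), Conditional probability density and regression estimators, in *Multivariate analysis II*, pages 25–31, (Academic Press: New York).

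Seshadri, A.K. and Pal Majumder, A. (2026), Weighted spatial averages with missing observations: convergence and accuracy of delta-method variance approximations, arXiv:2610.23504.
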